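\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{An Elementary Proof of the Universal Consistency of Deep Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Wang, Wang and Zhou proved that truncated least squares over deep convolutional neural networks with zero-padding is strongly universally consistent, with no bound on the weights. Their proof quotes a pseudo-dimension estimate, a packing theorem, a uniform concentration inequality and a universality theorem, and joins them by an eight-term error decomposition. We give a short proof that quotes none of these results and uses no pseudo-dimension, packing number or covering number. It counts the level sets of the untruncated loss directly, and one triangle inequality replaces the decomposition. The same argument gives consistency under a weaker growth condition on the depth and the truncation level.
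\end{abstract}

\section{Introduction}

A basic requirement on a learning method is that it should recover any regression function from enough data. For deep convolutional neural networks (DCNNs), two things make this hard to verify. Convolution imposes a rigid structure on the weight matrices, and the usual continuity arguments for bounding capacity fail when the weights are unbounded.

We consider networks with one channel, one-dimensional convolution and the ReLU $\sigma(t)=\max\{t,0\}$. A filter of length $s$ is a real sequence $\vec w=(w_j)_{j\in\mathbb Z}$ that vanishes outside $\{0,\dots,s\}$. Its expansive (zero-padded) convolution with $\vec v\in\mathbb R^{J}$ is
$$
 (\vec w*\vec v)_j=\sum_{\ell=1}^{J}w_{j-\ell}v_\ell,\qquad j=1,\dots,J+s.
$$
An expansive DCNN (eDCNN) of depth $L$ sends $x\in\mathbb R^d$ to
\begin{equation}\label{net}
 f(x)=\vec c\cdot\vec h_L(x),\qquad \vec h_0(x)=x,\qquad
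 \vec h_k(x)=\sigma\big(\vec w_k*\vec h_{k-1}(x)+\vec b_k\big)\quad(1\le k\le L).
\end{equation}
Here $\sigma$ is applied to each coordinate. The filters $\vec w_k$ of length $s$, the thresholds $\vec b_k\in\mathbb R^{d+ks}$ and the outer weights $\vec c\in\mathbb R^{d+Ls}$ are arbitrary.

Zhou \cite{Zhou} showed that eDCNNs approximate every continuous function on a compact set. Lin, Wang, Wang and Zhou \cite{LWWZ} then proved that empirical risk minimization (ERM) over eDCNNs, followed by truncation, is strongly universally consistent. They start from the pseudo-dimension bound of \cite{BHLM}, which rests on a form of Warren's theorem \cite{Warren}. They pass to packing numbers by Haussler's theorem \cite{Haussler}, then to covering numbers, and then apply the concentration inequality \cite[Theorem 11.4]{GKKW}. The result has since been extended to networks with pooling \cite{HLLZ}. A hyperbolic version \cite{GBD} and convergence rates for smooth targets \cite{YZ} have also been obtained, again through pseudo-dimension and covering numbers. We know of no earlier proof for eDCNNs that avoids this route.

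The route is a detour. A pseudo-dimension bound is proved by counting patterns on a finite sample, and such a count is all that a symmetrization argument needs. What stands in the way of using the count directly is that the loss is real-valued and the estimator is truncated. Writing $\pi_Mt=\max\{-M,\min\{t,M\}\}$, we remove both obstacles with
\begin{equation}\label{sandwich}
 (\pi_Mf(x)-\pi_My)^2\ \le\ \int_0^{4M^2}\mathbf 1\{(f(x)-y)^2>t\}\,dt\ \le\ (f(x)-y)^2 .
\end{equation}
This holds because the integral equals $\min\{(f(x)-y)^2,4M^2\}$, while $\pi_M$ is $1$-Lipschitz with values in $[-M,M]$. The left side is the loss we need to control, and the right side is the loss that ERM minimizes. The middle involves only sets defined by the untruncated network. A one-sided comparison of the probabilities of these sets with their sample frequencies therefore suffices.

We prove this comparison, the count behind it and the approximation property in full. Beyond calculus, linear algebra and basic measure-theoretic probability, we use only the fundamental theorem of algebra and the Stone--Weierstrass theorem.

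\section{Universal Consistency of eDCNN}

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $z_i=(x_i,y_i)$, $i\ge1$, be independent with a common Borel law $\rho$ on $\mathcal Z=\mathcal X\times\mathbb R$. Write $D=(z_1,\dots,z_m)$ for the sample and $\rho_D$ for its empirical measure. The risk and the empirical risk of $f$ are
$$
 \mathcal E(f)=\int(f(x)-y)^2\,d\rho,\qquad \mathcal E_D(f)=\int(f(x)-y)^2\,d\rho_D .
$$
If $\int y^2d\rho<\infty$, the regression function $f_\rho(x)=\mathbf E[y\mid x]$ lies in $L^2(\rho_X)$, where $\rho_X$ is the law of $x$, and
\begin{equation}\label{excess}
 \mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_{L^2(\rho_X)}^2 .
\end{equation}
Let $\mathcal H_{L,s}$ be the set of functions on $\mathcal X$ of the form \eqref{net}, and let $f_{D,L,s}$ be any minimizer of $\mathcal E_D$ over $\mathcal H_{L,s}$. To avoid the question of whether the minimum is attained, we also allow any $f_{D,L,s}\in\mathcal H_{L,s}$ with
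\begin{equation}\label{erm}
 \mathcal E_D(f_{D,L,s})\le\inf_{f\in\mathcal H_{L,s}}\mathcal E_D(f)+\frac1m .
\end{equation}

\begin{definition}
Estimators $f_m$ are strongly universally consistent if $\mathcal E(f_m)\to\mathcal E(f_\rho)$ almost surely for every $\rho$ with $\int y^2d\rho<\infty$.\footnote{In \cite{LWWZ} the moment condition is written with the conditional law of $y$. It is used there in the form $\mathbf Ey^2<\infty$ stated here.}
\end{definition}

\begin{theorem}\label{main}
Fix $d\ge1$ and $s\ge2$. If $L_m\to\infty$, $M_m\to\infty$ and
\begin{equation}\label{cond}
 \frac{M_m^2L_m^3\log m}{m}\to0,
\end{equation}
then the estimators $\pi_{M_m}f_{D,L_m,s}$ are strongly universally consistent.
\end{theorem}

The proof is in the Appendix. Theorem \ref{main} contains \cite[Theorem 1]{LWWZ}, which has the same conclusion and assumes $2\le s\le d$, $L_m\to\infty$, $M_m\to\infty$ and, for some $\theta\in(0,1/2)$,
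\begin{equation}\label{old}
 M_m^2m^{-\theta}\to0,\qquad
 \frac{M_m^4L_m^2(L_m+d)\log L_m\,\log(M_m^2m)}{m^{1-2\theta}}\to0 .
\end{equation}
Indeed, once $M_m\ge1$ and $L_m\ge3$, the last fraction is at least the one in \eqref{cond}. The conditions \eqref{old} force $M_m^8L_m^3/m\to0$, so they exclude, for example, $L_m=\lceil m^{1/4}\rceil$ with $M_m=m^{1/10}$, which \eqref{cond} allows.

Our contribution is the short route through \eqref{sandwich}. The individual devices along it are known.
\begin{itemize}
\item Lemma \ref{signs} is a weak form of Warren's bound \cite{Warren}. Counting components by critical points is classical \cite{Milnor}. Perturbing by high even powers, so that linear algebra replaces B\'ezout's theorem, is a device from algorithmic real algebraic geometry \cite{BPR}.
\item The layer-by-layer count in Lemma \ref{traces} is that of Bartlett, Maiorov and Meir \cite{BMM}, also used in \cite{BHLM}.
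\item Lemma \ref{dev} uses the second sample of Vapnik and Chervonenkis \cite{VC} and Vapnik's passage to level sets of the loss \cite{Vapnik}. It weights the risk and the empirical risk unequally, as in \cite{Catoni,SZ,WM}.
\item The network in Lemma \ref{approx} is Zhou's construction \cite{Zhou}. His proof quotes a quantitative theorem on ridge approximation, for which we substitute the classical density argument (see \cite{Pinkus}).
\item Reducing to truncated responses is standard \cite{LZ}, \cite[Chap.~10]{GKKW}.
\end{itemize}

\appendix[Proof of Theorem \ref{main}]

We first count the level sets of the loss, then bound the truncated risk by the empirical risk, and finally compare the estimator with a fixed shallow network.

\subsection{Capacity estimate}

The \emph{pattern} of a list of real numbers is the set of positions of its positive entries.

\begin{lemma}\label{signs}
Let $p_1,\dots,p_N$ be real polynomials on $\mathbb R^n$ of degree at most $r$. The lists $(p_1(u),\dots,p_N(u))$, $u\in\mathbb R^n$, have at most $(2Nr+1)^n$ different patterns.
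\end{lemma}

\begin{IEEEproof}
Let $U$ contain one point $u$ for each pattern that occurs. Subtracting a small positive constant from every $p_j$ preserves the patterns at these points, so we may assume that $P=p_1\cdots p_N$ has no zero in $U$. Put $q=2Nr+2$ and
$$
 Q(u)=P(u)^2-\varepsilon(u_1^q+\dots+u_n^q),
$$
with $\varepsilon>0$ so small that $Q>0$ on $U$. The open set $\{Q>0\}$ is bounded, because $q$ is even and exceeds $\deg P^2$. No $p_j$ vanishes on this set, so the points of $U$ lie in different connected components of it. Since $Q$ vanishes on the boundary of each component, it attains a maximum inside each. Hence there is a set $V$ of $|U|$ critical points of $Q$.

On $V$ we have $u_i^{q-1}=\partial_i(P^2)/(q\varepsilon)$ for each $i$, and the right side has degree less than $q-1$. So a monomial with some exponent at least $q-1$ agrees on $V$ with a polynomial of smaller total degree. By induction on the degree, every polynomial agrees on $V$ with a linear combination of the $(q-1)^n$ monomials whose exponents are all less than $q-1$. Every real function on the finite set $V$ is the restriction of a polynomial, so $|U|=|V|\le(q-1)^n$.
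\end{IEEEproof}

For $f\in\mathcal H_{L,s}$ and $t\in\mathbb R$, let
$$
 A_{f,t}=\{(x,y)\in\mathcal Z:(f(x)-y)^2>t\}.
$$
Collect $t$ and all parameters of \eqref{net} into one vector $u\in\mathbb R^n$. Each layer has at most $K=d+Ls$ neurons, so $n=O(L^2)$. Implied constants depend only on $d$ and $s$.

\begin{lemma}\label{traces}
For any $2m$ points of $\mathcal Z$, the indicators of the sets $A_{f,t}$ have at most
$$
 S=\big(8mK(L+1)+1\big)^{n(L+1)}
$$
different restrictions to these points.
\end{lemma}

\begin{IEEEproof}
Evaluate the network at all $2m$ points $(x,y)$ in $L+1$ stages. At stage $k\le L$, record the pattern of the list of all coordinates of the $2m$ vectors $\vec w_k*\vec h_{k-1}(x)+\vec b_k$. At stage $L+1$, record the pattern of the $2m$ numbers $(f(x)-y)^2-t$. This last record determines the restriction.

Fix the records of the stages before $k$. They specify, for each earlier neuron at each point, whether $\sigma$ returns its argument or zero. For all $u$ that give these records, the at most $2mK$ numbers of stage $k$ are therefore the values of fixed polynomials in $u$. The degrees are at most $k$ if $k\le L$, and at most $2L+2$ if $k=L+1$. By Lemma \ref{signs}, there are at most $(8mK(L+1)+1)^n$ possibilities for the record of stage $k$. Multiplying over the stages gives $S$.
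\end{IEEEproof}

\subsection{Error analysis for bounded samples}

\begin{lemma}\label{dev}
Let $M>0$ and $0<\lambda<1$, and put $\alpha=\log(1+\lambda)$, $\beta=-\log(1-\lambda)$. With probability at least $1-m^{-2}$, every $f\in\mathcal H_{L,s}$ satisfies
\begin{equation}\label{oracle}
 \alpha\int(\pi_Mf(x)-\pi_My)^2\,d\rho\ \le\ \beta\,\mathcal E_D(f)+\frac{4M^2\log(m^2S)}{m}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $A$ range over the countably many sets $A_{f,t}$ with $u\in\mathbb Q^n$. Take an independent copy $(z_1',\dots,z_m')$ of $D$ and put
$$
 G_A=\prod_{i=1}^m\big(1+\lambda\mathbf 1_A(z_i')\big)\big(1-\lambda\mathbf 1_A(z_i)\big)
 =\exp\sum_{i=1}^m\big(\alpha\mathbf 1_A(z_i')-\beta\mathbf 1_A(z_i)\big).
$$
For $I\subset\{1,\dots,m\}$, let $G_A^I$ be the same product with $z_i$ and $z_i'$ exchanged for $i\in I$. Averaging each factor over the two orders gives
$$
 2^{-m}\sum_IG_A^I=\prod_{i=1}^m\big(1-\lambda^2\mathbf 1_A(z_i)\mathbf 1_A(z_i')\big)\le1 .
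$$
With the $2m$ points fixed, Lemma \ref{traces} leaves at most $S$ different positive functions $I\mapsto G_A^I$. Bounding their maximum by their sum gives $2^{-m}\sum_I\sup_AG_A^I\le S$. The exchanges preserve the joint law of the points, so $\mathbf E\sup_AG_A\le S$. By Jensen's inequality,
$$
 \mathbf E\sup_Ae^{m(\alpha\rho(A)-\beta\rho_D(A))}\le\mathbf E\sup_A\mathbf E[G_A\mid D]\le\mathbf E\sup_AG_A\le S .
$$
Markov's inequality now shows that, with probability at least $1-m^{-2}$,
$$
 \alpha\rho(A_{f,t})\le\beta\rho_D(A_{f,t})+\frac{\log(m^2S)}{m}\qquad\text{for all }u\in\mathbb Q^n .
$$
Both sides are right-continuous in $t$, so $t$ may be any real number. Integrating over $0\le t\le4M^2$ and using \eqref{sandwich} gives \eqref{oracle} for networks with rational parameters. Both sides of \eqref{oracle} are continuous in the parameters, the left side by dominated convergence. So \eqref{oracle} holds for all networks on the same event.
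\end{IEEEproof}

\subsection{Universal consistency}

A \emph{shallow network} is a function $g(x)=\sum_{i=1}^N\gamma_i\sigma(\vec a_i\cdot x+\tau_i)$ on $\mathcal X$, with $\vec a_i\in\mathbb R^d$ and $\gamma_i,\tau_i\in\mathbb R$.

\begin{lemma}\label{approx}
Shallow networks are dense in $L^2(\rho_X)$. A shallow network with $N$ terms belongs to $\mathcal H_{L,s}$ for every $L\ge Nd$.
\end{lemma}

\begin{IEEEproof}
Piecewise linear interpolation of $e^t$ shows that each function $e^{\vec a\cdot x}$ is a uniform limit of shallow networks on $\mathcal X$. These exponentials span an algebra that contains the constants and separates points. By the Stone--Weierstrass theorem it is dense in $C(\mathcal X)$, and hence in $L^2(\rho_X)$.

Given $g$, define a sequence $\vec W$ by $W_{id-j}=(\vec a_i)_j$ for $1\le i\le N$ and $1\le j\le d$, with all other entries zero. Then $(\vec W*x)_{id}=\vec a_i\cdot x$. The real polynomial $\sum_jW_j\zeta^j$ has degree less than $Nd\le L$, so it is a product of $L$ real polynomials of degree at most $2\le s$, constant factors being allowed. Multiplying polynomials convolves their coefficients. Thus $\vec W=\vec w_L*\dots*\vec w_1$ for filters $\vec w_k$ of length $s$.

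As $\mathcal X$ is compact, we can choose $\vec b_1,\dots,\vec b_{L-1}$ in turn so large that every argument of $\sigma$ in these layers is nonnegative on $\mathcal X$. These layers are then affine, so $\vec w_L*\vec h_{L-1}(x)=\vec W*x+\vec v$ on $\mathcal X$ for a constant vector $\vec v$. Put $(\vec b_L)_{id}=\tau_i-v_{id}$ and $c_{id}=\gamma_i$ for $1\le i\le N$, and let the other entries of $\vec b_L$ and $\vec c$ be zero. The network \eqref{net} then computes $g$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Write $L=L_m$, $M=M_m$ and $f_m=f_{D,L,s}$, and let $\|\cdot\|$ be the norm of $L^2(\rho)$. Fix a shallow network $g$ and $\lambda\in(0,1)$. For large $m$, Lemma \ref{approx} and \eqref{erm} give $\mathcal E_D(f_m)\le\mathcal E_D(g)+1/m$. By Lemma \ref{dev} and the Borel--Cantelli lemma, almost surely for all large $m$,
\begin{align*}
 \mathcal E(\pi_Mf_m)^{1/2}
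 &\le\|\pi_Mf_m-\pi_My\|+\|\pi_My-y\|\\
 &\le\left(\frac\beta\alpha\Big(\mathcal E_D(g)+\frac1m\Big)+\frac{4M^2\log(m^2S)}{\alpha m}\right)^{1/2}+\|\pi_My-y\| .
\end{align*}
Condition \eqref{cond} gives $L\le m$ for large $m$. Hence $\log(m^2S)=O(L^3\log m)$, and the term containing $S$ tends to zero by \eqref{cond}. Also $\|\pi_My-y\|\to0$ by dominated convergence, and $\mathcal E_D(g)\to\mathcal E(g)$ almost surely by the strong law of large numbers. Therefore
$$
 \limsup_{m\to\infty}\mathcal E(\pi_Mf_m)\le\frac\beta\alpha\,\mathcal E(g)\qquad\text{almost surely.}
$$
Apply this along a sequence $\lambda\to0$, for which $\beta/\alpha\to1$, and a sequence of shallow networks $g\to f_\rho$ in $L^2(\rho_X)$. By \eqref{excess}, the upper limit is almost surely at most $\mathcal E(f_\rho)$. Since \eqref{excess} also gives $\mathcal E(\pi_Mf_m)\ge\mathcal E(f_\rho)$ for every $m$, the theorem follows.
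\end{IEEEproof}

\end{document}
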